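\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\textbf{A Weight-Free Optimal Projection Method for Subspaces\\ Visited in a Given Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic methods for projecting a point onto the intersection of finitely or countably many closed subspaces of an infinite dimensional real Hilbert space. A method visits the subspaces one at a time, and during a visit it computes finitely many projections onto the visited subspace. We show that, for every prescribed order of visits, a single method without parameters has the least possible worst-case error on every class of problems that is closed under passing to subproblems. This covers bounds on the cosine of the Friedrichs angle for all weights at once, as well as linear regularity and source conditions. Under a bound on one weighted cosine, we compute the optimal error after any number of visits. Apart from two degenerate cases it equals $1/\cosh\Lambda$, where $\Lambda$ is the length of the shortest path that touches the walls of a hyperbolic simplex in the given order. When the weights and the bound are known, this error is attained with one projection per visit. We deduce the exact rate for the cyclic order. For finitely many equal weights, we prove that the cyclic order is the best one after every number of visits, even among adaptive orders.

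\bigskip
\noindent\textbf{Key words and phrases:} Friedrichs angle; Hyperbolic space; Minimax error; Projection methods

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A44, 41A65, 65F10, 65Y20.
\end{abstract}

\section{Introduction}

Let $\mathcal H$ be an infinite dimensional real Hilbert space and let $r\in\{2,3,\ldots\}\cup\{\infty\}$. Let $\{M_i\}_{i=1}^r$ be closed linear subspaces of $\mathcal H$, with orthogonal projections $P_i:=P_{M_i}$ and intersection $M$. A projection method approximates $P_M(y)$ by evaluating the operators $P_i$. In this paper we ask how small the error of such a method can be, given what is known about the position of the subspaces, and which method achieves this. We first recall what is known about particular methods.

\subsection{Related Work}

For two subspaces, the error of alternating projections is determined by the cosine $\cos(M_1,M_2)$ of the Friedrichs angle. This is due to Aronszajn \cite{Aronszajn} and to Kayalar and Weinert \cite{KW}.

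\begin{theorem}[Alternating Projections]
If $r=2$, then $\|(P_2P_1)^k-P_M\|=\cos(M_1,M_2)^{2k-1}$ for all $k\ge1$.
\end{theorem}

Let $\Omega_r$ be the set of all sequences $\omega=\{\omega_i\}_{i=1}^r$ of positive weights with sum one. Reich and Zalas associate with $\omega$ the cosine $\cos_\omega:=\cos_\omega(\mathbf C_\omega,\mathbf D_\omega)$ of the Friedrichs angle between the product of the $M_i$ and the diagonal, taken in the $\omega$-weighted product space. They prove the following result in \cite[Theorems 3.3, 5.1 and 5.2]{RZ20}; for equal weights see also \cite{BGM,RZ17}.

\begin{theorem}[Simultaneous Projections]\label{th:RZ}
For all $\omega\in\Omega_r$ and $k\geq 1$,
\begin{equation}
\Big\|\Big(\sum_{i=1}^r\omega_iP_i\Big)^k-P_M\Big\|=\cos_\omega^{2k}.
\end{equation}
If $\cos_\omega<1$ for one $\omega\in\Omega_r$, then this holds for every $\omega\in\Omega_r$.
\end{theorem}

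Each of these theorems gives the best bound for one fixed iteration. So does the work of Feshchenko \cite{Feshchenko} on a single sweep of cyclic projections. Faster iterations exist. Line searches and affine searches are studied in \cite{GK,Rieger,Tam}. For two subspaces, optimal relaxation is treated in \cite{FG}, Chebyshev acceleration in \cite{ZC}, and lower bounds for arbitrary projection queries in \cite{Exchange}.

For equations with a \emph{single} self-adjoint operator there is a classical theory of optimal methods \cite{Nemirovsky,NY,TW}. Krylov methods, which need no spectral information, are essentially optimal on orthogonally invariant classes, and their error is expressed through Chebyshev polynomials. This theory rests on the fact that a Krylov space gains one dimension per step. With three or more projections, the span of the products available after $n$ steps can have dimension exponential in $n$, and we know of no counterpart of this theory. Theorem \ref{th:RZ} points to a further difficulty. Every choice of weights gives a different cosine, and a method cannot be expected to know which choice is the most favorable.

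\subsection{Contribution and Organization of the Paper}

We develop such a counterpart. Section \ref{sec:prelim} describes the setting. A method makes $n$ \emph{visits} to subspaces $M_{i_1},\ldots,M_{i_n}$. During a visit it may project finitely many arbitrary points onto the visited subspace. It is deterministic, but it need not be linear or continuous. We call $\sigma=(i_1,\ldots,i_n)$ its \emph{control}.

In Section \ref{sec:steps} we study the \emph{method of orthogonal steps},
\begin{equation}\label{eq:OS}
x_0:=y,\qquad x_k:=\text{the point of least norm in }\aff\{P_{i_k}(x_0),\ldots,P_{i_k}(x_{k-1})\}.
\end{equation}
It has no parameters and produces one new iterate per visit. Our main result, Theorem \ref{th:main}, compares it with every other method, problem by problem. If \eqref{eq:OS} makes the error $\varepsilon$ on some problem, then any method with the same control makes an error of at least $\theta\varepsilon$ on a subproblem of that problem, for every $\theta<1$. Hence \eqref{eq:OS} is exactly minimax optimal on all classes closed under passing to subproblems. The reason is that the iterates \eqref{eq:OS} exhibit, inside an arbitrary family of subspaces, a family of spaces of step functions on which no method can do better.

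In Section \ref{sec:cos} we compute the minimax error under the assumption $\cos_\omega^2\le\gamma<1$, for all weights and all controls (Theorem \ref{th:exact}). If each visited subspace has weight less than $\gamma$, and their total weight exceeds $\gamma$, then the optimal bound is
\begin{equation}
\|x_n-P_M(y)\|\le\frac{d(y,M)}{\cosh\Lambda_{\omega,\gamma}(\sigma)}.
\end{equation}
Here $\Lambda_{\omega,\gamma}(\sigma)$ is the length of the shortest path that touches the walls $i_1,\ldots,i_n$ of an explicit hyperbolic simplex. For finite $r$, we also show that the minimax error under linear regularity, and under a wide range of similar assumptions, is determined by the weighted cosines (Theorem \ref{th:other}).

In Section \ref{sec:cyclic} we find the exact linear rate for cyclic controls (Theorem \ref{th:rate}). For finitely many equal weights, we show that no other order, adaptive or not, improves on the cyclic one at any step (Theorem \ref{th:cyclic}).

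The $k$-th step of \eqref{eq:OS} uses up to $k$ projections, so its optimality refers to the number of visits. The optimal errors under cosine bounds stay the same if single projections are counted instead, provided the bounds are known to the method (Proposition \ref{prop:one} and Lemma \ref{lem:linear}). We do not treat randomized methods, and we do not determine the best control for unequal weights.

\section{Preliminaries}\label{sec:prelim}

A \emph{problem} is a pair $\mathcal P=(\{M_i\}_{i=1}^r,y)$ with $y\in\mathcal H$. We put $M_i^\circ:=M_i\cap M^\perp$ and $y^\circ:=y-P_M(y)$. On $M^\perp$, the operator $P_i$ coincides with the projection onto $M_i^\circ$.

A \emph{method with $n$ visits} receives $y$. For $k=1,\ldots,n$, it chooses an index $i_k$ and then asks for $P_{i_k}(z)$ at successively chosen points $z\in\mathcal H$. The number of these queries may be zero, and it is bounded by an arbitrary constant that depends on the method. Finally, the method returns a point $\hat x$. All of its choices are arbitrary functions of $y$ and of the answers received so far. Its error is $\err(\mathcal P):=\|\hat x-P_M(y)\|$. If the indices do not depend on the problem, then the method \emph{has the control} $\sigma=(i_1,\ldots,i_n)$. The minimax error of a class $\mathcal F$ of problems is
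\begin{equation}
E(\mathcal F,\sigma):=\inf\ \sup_{\mathcal P\in\mathcal F}\err(\mathcal P),
\end{equation}
where the infimum is taken over all methods with the control $\sigma$. The supremum of the empty set is zero.

\begin{definition}
A problem $\mathcal P'=(\{M_i'\},y')$ is a \emph{subproblem} of $\mathcal P$ if there is a linear isometry $U$ of $(M')^\perp$ into $M^\perp$ such that
\begin{equation}
U((y')^\circ)=y^\circ\qquad\text{and}\qquad U((M_i')^\circ)\subset M_i^\circ\quad\text{for all } i.
\end{equation}
A class of problems is \emph{hereditary} if it contains all subproblems of its members.
\end{definition}

A subproblem has the same initial distance to the solution, and its subspaces are at least as well separated, in the sense that
\begin{equation}\label{eq:mono}
\|P_{M_i'}(x)\|\le\|P_{M_i}(Ux)\|\qquad\text{for all }x\in(M')^\perp.
\end{equation}
Let $\overline\Omega_r$ denote the set of sequences of nonnegative weights with sum one.

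\begin{example}\label{ex:classes}
The following classes are hereditary, as are their unions and intersections. In (a)--(c) we also require $\|y^\circ\|\le1$.
\begin{enumerate}[(a)]
\item For $\omega\in\overline\Omega_r$ and $\gamma\in[0,1)$, the class $\mathcal F(\omega,\gamma)$ is defined by
\begin{equation}
\sum_{i=1}^r\omega_i\|P_i(x)\|^2\le\gamma\|x\|^2\qquad\text{for all }x\in M^\perp.
\end{equation}
For $\omega\in\Omega_r$ this means that $\cos_\omega^2\le\gamma$, by Theorem \ref{th:RZ}.
\item The class $\mathcal R(\ell)$, where $0<\ell<1$, is defined by linear regularity: $\sup_i d(x,M_i)\ge\ell\, d(x,M)$ for all $x\in\mathcal H$.
\item The class $\mathcal C(\omega,c)$, where $\omega\in\Omega_r$ and $0<c<1$, is defined by $\sum_i\omega_i\|P_i(x)\|\le c\|x\|$ on $M^\perp$. This says that the configuration constant of \cite[Lemma 4.2]{RZ20} is at most $c$.
\item The source condition of \cite[Theorem 5.4]{RZ20} requires that $y^\circ=\sum_i\omega_iu_i$, where $u_i\in M_i^\perp$ and $\sum_i\omega_i\|u_i\|^2\le1$.
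\end{enumerate}
For (a)--(c) this follows from \eqref{eq:mono}. For (d), replace $u_i$ by $U^*u_i$.
\end{example}

For closed subspaces $L_i$ we have $\sum_i\omega_iP_{L_i}=AA^*$, where $A(\{g_i\}):=\sum_i\omega_ig_i$ acts on the weighted product of the $L_i$. Therefore
\begin{equation}\label{eq:dual}
\Big\|\sum_i\omega_iP_{L_i}\Big\|\le\gamma
\iff
\Big\|\sum_i\omega_ig_i\Big\|^2\le\gamma\sum_i\omega_i\|g_i\|^2\ \text{ for all finite sums with }g_i\in L_i.
\end{equation}

We now define the problems that will turn out to be extremal. A \emph{model} is a pair $(\sigma,t)$, where $\sigma$ is a control and $0<t_0\le t_1\le\ldots\le t_n$. Let $\chi_k\in L^2(0,\infty)$ be the indicator function of $(0,t_k]$, and put
\begin{equation}
K_k:=\spn\{\chi_0,\ldots,\chi_k\},\qquad K:=K_n,\qquad N_i:=\spn\{\chi_k\colon 1\le k\le n,\ i_k=i\}.
\end{equation}
The points $0$ and $t_k$ with $i_k=i$ cut $(0,\infty)$ into intervals. The projection $P_{N_i}$ replaces a function by its mean on each bounded interval, and by zero on the unbounded one. The space $K$ has an orthonormal basis of normalized indicators of disjoint intervals, which we call its \emph{standard basis}. In this basis every $P_{N_i}$ has nonnegative entries.

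The model is \emph{proper} if $\bigcap_iN_i=\{0\}$. A \emph{copy} of a proper model is any problem of the form
\begin{equation}\label{eq:copy}
M_i=(JK)^\perp\oplus JN_i,\qquad y\in J\chi_0/t_0+(JK)^\perp,
\end{equation}
where $J\colon K\to\mathcal H$ is a linear isometry. For such a problem $M=(JK)^\perp$, $M_i^\circ=JN_i$ and $y^\circ=J\chi_0/t_0$. Any two copies are subproblems of each other. If $\mathcal F$ is hereditary, we write $(\sigma,t)\in\mathcal F$ when the model is proper and its copies belong to $\mathcal F$. Since $\gamma<1$, we have
\begin{equation}\label{eq:member}
(\sigma,t)\in\mathcal F(\omega,\gamma)\iff t_0\ge1\ \text{ and }\ \Big\|\sum_i\omega_iP_{N_i}\Big\|\le\gamma.
\end{equation}
The last norm does not depend on $t_0$, and it does not change when $t$ is multiplied by a positive constant.

\section{The Method of Orthogonal Steps}\label{sec:steps}

For the iterates \eqref{eq:OS}, put
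\begin{equation}
x_k^\circ:=x_k-P_M(y),\qquad\varepsilon_k:=\|x_k^\circ\|,\qquad W_k:=\spn\{x_l-x_{l-1}\colon1\le l\le k\}.
\end{equation}

\begin{lemma}\label{lem:embed}
For each $k\ge1$, the point $x_k$ is the projection of $x_{k-1}$ onto $M_{i_k}\cap W_{k-1}^\perp$. Moreover,
\begin{equation}\label{eq:gram}
x_k^\circ\in M_{i_k}^\circ\qquad\text{and}\qquad\langle x_k^\circ,x_l^\circ\rangle=\varepsilon_k^2\quad\text{for }0\le l\le k.
\end{equation}
If $\varepsilon_n>0$ and $t_k:=\varepsilon_k^{-2}$, then $(\sigma,t)$ is a proper model, and its copies are subproblems of $\mathcal P$.
\end{lemma}

\begin{proof}
Write $P:=P_{i_k}$ and $L:=M_{i_k}\cap W_{k-1}^\perp$. A point of $M_{i_k}$ is orthogonal to $W_{k-1}$ if and only if it is orthogonal to $PW_{k-1}$. Hence $M_{i_k}=L\oplus PW_{k-1}$. The affine hull in \eqref{eq:OS} equals $P(x_{k-1})+PW_{k-1}$, so its point of least norm is $P_L(x_{k-1})$.

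Assume inductively that $W_{k-1}\subset M^\perp$. Then $M\subset L$. The step $x_k-x_{k-1}$ is orthogonal to $L$, and thus to $M$ and to $x_k$. Consequently, $W_k\subset M^\perp$ and $x_k\perp W_k$. It follows that $x_k^\circ\in y^\circ+W_k\subset M^\perp$ and that $x_k^\circ\perp W_k$. Since $x_k^\circ-x_l^\circ\in W_k$, this proves \eqref{eq:gram}.

By \eqref{eq:gram}, we have $\|x_k-x_l\|^2=\varepsilon_l^2-\varepsilon_k^2$ for $l\le k$, so $t$ is nondecreasing. Furthermore,
\begin{equation}
\langle t_kx_k^\circ,t_lx_l^\circ\rangle=\min\{t_k,t_l\}=\langle\chi_k,\chi_l\rangle.
\end{equation}
Thus $\chi_k\mapsto t_kx_k^\circ$ extends to a linear isometry of $K$ into $M^\perp$. It maps $\chi_0/t_0$ to $y^\circ$ and $N_i$ into $M_i^\circ$. The model is proper because $\bigcap_iM_i^\circ=\{0\}$.
\end{proof}

The next lemma shows that models are difficult for every method. Its proof uses the resisting oracle technique of Nemirovsky and Yudin \cite{NY}.

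\begin{lemma}\label{lem:oracle}
Consider a method with $n$ visits, and let $\theta\in(0,1)$. There are functions $\iota_1,\ldots,\iota_n$ with the following property. Let $0<t_0\le\ldots\le t_n$ and $i_k:=\iota_k(t_0,\ldots,t_{k-1})$. If the model $(\sigma,t)$ is proper, then it has a copy $\mathcal P'$ such that
\begin{equation}
\err(\mathcal P')\ge\theta\,t_n^{-1/2}.
\end{equation}
If the method has a prescribed control, then $\sigma$ is this control.
\end{lemma}

\begin{proof}
In $\mathbb R\oplus L^2(0,\infty)$, take a vector $\zeta$ in the first summand with $\|\zeta\|^{-2}=(\theta^{-2}-1)t_0$. Put
\begin{equation}
F_k:=\spn\{\zeta+\chi_l/t_l\colon0\le l\le k\}.
\end{equation}
This space contains every function in $K_k$ whose integral is zero.

We run the method and at the same time construct an isometry $J$ with values in $\mathcal H$. Define $J$ on $F_0$ arbitrarily, and give the method the point $y:=J(\zeta+\chi_0/t_0)$. When the method announces $i_k$, extend $J$ isometrically to $F_k$ so that $J(F_k\ominus F_{k-1})$ is orthogonal to all points queried so far. This is possible because $\mathcal H$ is infinite dimensional. Put
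\begin{equation}
V_k:=K_k\ominus\spn\{\chi_l\colon1\le l\le k,\ i_l=i_k\}.
\end{equation}
Since $V_k\perp\chi_k$, we have $V_k\subset F_k$. During the $k$-th visit, answer each query $z$ with $z-P_{JV_k}(z)$. After the method has returned $\hat x$, extend $J$ to $\widehat K:=\mathbb R\zeta\oplus K$ so that $J(\widehat K\ominus F_n)$ is orthogonal to all the queries and to $\hat x$.

Nothing that happens before $i_k$ is announced involves $t_k,\ldots,t_n$. Once a rule for choosing the extensions is fixed, $i_k$ is therefore a function $\iota_k$ of $t_0,\ldots,t_{k-1}$.

Define the subspaces $M_i$ by \eqref{eq:copy}. We check that all the answers were correct. Let $z$ be queried during the $k$-th visit, and let $j:=i_k$. By construction $J^*z\in F_k$, so the component $g$ of $J^*z$ in $K$ belongs to $K_k$. The space $N_j$ is the orthogonal sum of $\spn\{\chi_l\colon 1\le l\le k,\ i_l=j\}$ and a space of functions that vanish on $(0,t_k]$. Hence $g-P_{N_j}(g)=P_{V_k}(g)$, and so
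\begin{equation}
z-P_{M_j}(z)=J\big(g-P_{N_j}(g)\big)=P_{JV_k}(z).
\end{equation}
Thus the method returns $\hat x$ on this copy, while the solution is $J\zeta$.

The vector $u:=\chi_n-\zeta/\|\zeta\|^2$ is orthogonal to $F_n$, so $\langle\hat x,Ju\rangle=0$. Therefore $\langle\hat x-J\zeta,Ju\rangle=1$. Since $\|u\|^2=t_n+\|\zeta\|^{-2}\le\theta^{-2}t_n$, the lemma follows.
\end{proof}

\begin{theorem}[Universal Optimality]\label{th:main}
Let $\sigma$ be a control of length $n$, and let $\varepsilon_n(\mathcal P)$ be the error of \eqref{eq:OS} on the problem $\mathcal P$.
\begin{enumerate}[(i)]
\item For every method with the control $\sigma$, every problem $\mathcal P$ and every $\theta\in(0,1)$, there is a subproblem $\mathcal P'$ of $\mathcal P$ with $\err(\mathcal P')\ge\theta\,\varepsilon_n(\mathcal P)$.
\item For every hereditary class $\mathcal F$,
\begin{equation}\label{eq:main}
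E(\mathcal F,\sigma)=\sup_{\mathcal P\in\mathcal F}\varepsilon_n(\mathcal P)=\sup\{t_n^{-1/2}\colon(\sigma,t)\in\mathcal F\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) we may assume that $\varepsilon_n(\mathcal P)>0$. It then suffices to apply Lemma \ref{lem:oracle} to the model given by Lemma \ref{lem:embed}.

In \eqref{eq:main}, the first number does not exceed the second because \eqref{eq:OS} is a method with the control $\sigma$. The second does not exceed the third by Lemma \ref{lem:embed}. The third does not exceed the first by Lemma \ref{lem:oracle}.
\end{proof}

\begin{remark}[Adaptive Orders]
Statement (i) remains true, with the same proof, for a method that chooses its indices adaptively. In that case \eqref{eq:OS} is run with $i_k:=\iota_k(\varepsilon_0^{-2},\ldots,\varepsilon_{k-1}^{-2})$ for as long as the errors are positive. This rule depends only on the method and on $\theta$. It can be evaluated when $d(y,M)$ is known, because $\varepsilon_l^2=d(y,M)^2-\|x_l-y\|^2$.
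\end{remark}

By \eqref{eq:member} and \eqref{eq:main},
\begin{equation}\label{eq:cosmodel}
E(\mathcal F(\omega,\gamma),\sigma)=\sup\Big\{\sqrt{t_1/t_n}\colon\Big\|\sum_i\omega_iP_{N_i}\Big\|\le\gamma\Big\}.
\end{equation}
In particular, visits to subspaces of weight zero do not affect this number.

Under any collection of cosine bounds, repeated projections within a visit serve only to dispense with the knowledge of these bounds. To show this we turn multipliers into step coefficients, an idea used for gradient methods by Drori and Taylor \cite{DT}.

\begin{proposition}\label{prop:one}
Let $\mathcal F$ be the intersection of a nonempty family of classes $\mathcal F(\omega,\gamma)$, and let $E'>E(\mathcal F,\sigma)$. There are numbers $\lambda_{kl}$ with $\sum_{l<k}\lambda_{kl}=1$ such that the method $x_0:=y$, $x_k:=P_{i_k}(\sum_{l<k}\lambda_{kl}x_l)$ has error at most $E'$ on $\mathcal F$.
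\end{proposition}

\begin{proof}
Consider the tuples $(u_0,\ldots,u_n)$ in $\mathcal H$ for which the spaces $L_i:=\spn\{u_k\colon k\geq 1,\ i_k=i\}$ satisfy \eqref{eq:dual} for all the given pairs $(\omega,\gamma)$. The right-hand side of \eqref{eq:dual} is a system of linear inequalities for the Gram matrix $G$ of the tuple. Hence these Gram matrices form a closed convex cone. Its elements of trace one form a compact convex set $\mathcal G$.

Put $\varphi(G):=(E')^2G_{00}-G_{nn}$. Suppose that $G\in\mathcal G$ and that $G_{kl}=G_{kk}$ for all $l<k$. Then the diagonal of $G$ is nonincreasing, so $G_{00}>0$. If $G_{nn}>0$, then the numbers $t_k:=G_{00}/G_{kk}$ define a model in $\mathcal F$, by the computation in Lemma \ref{lem:embed}. By \eqref{eq:main}, we get $\varphi(G)>0$. This also holds if $G_{nn}=0$.

The image of $\mathcal G$ under $G\mapsto(\varphi(G),\{G_{kl}-G_{kk}\}_{l<k})$ is thus disjoint from the ray $(-\infty,0]\times\{0\}$. By strict separation, there are $a\ge0$ and $c_{kl}\in\mathbb R$ such that
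\begin{equation}\label{eq:sep}
a\varphi(G)+\sum_{k=1}^n\sum_{l<k}c_{kl}(G_{kl}-G_{kk})>0\qquad\text{for all }G\in\mathcal G.
\end{equation}
Since $\mathcal G$ is compact, we may perturb the coefficients so that $a>0$ and $c_k:=\sum_{l<k}c_{kl}\ne0$ for all $k$. Put $\lambda_{kl}:=c_{kl}/c_k$.

Apply the resulting method to a problem in $\mathcal F$, and let $G$ be the Gram matrix of the vectors $x_k-P_M(y)$. For $k\ge1$ these vectors lie in $M_{i_k}^\circ$, so $G$ belongs to the cone. The identity $\langle z,P_i(z)\rangle=\|P_i(z)\|^2$ shows that each inner sum in \eqref{eq:sep} vanishes. Hence $\varphi(G)\ge0$.
\end{proof}

\section{The Optimal Error Bound in Terms of the Cosine}\label{sec:cos}

Fix $\omega\in\overline\Omega_r$, $\gamma\in(0,1)$ and a control $\sigma$. Let $I$ be the finite set of indices that occur in $\sigma$, and assume that their weights are positive. Until Theorem \ref{th:exact} we also assume that
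\begin{equation}\label{eq:nondeg}
\max_{j\in I}\omega_j<\gamma<\sum_{j\in I}\omega_j.
\end{equation}
Put $w_j:=\omega_j/\gamma$. On $\mathbb R^I$, with coordinate vectors $e_j$, define
\begin{equation}
\bar a:=\sum_{j\in I}w_ja_j,\qquad[a,b]:=\sum_{j\in I}w_ja_jb_j-\bar a\,\bar b.
\end{equation}
This form is positive definite on the hyperplane $\bar a=0$, and by \eqref{eq:nondeg} it is negative at $(1,\ldots,1)$. It is therefore a Lorentz form, and
\begin{equation}
\mathbb H:=\{a\in\mathbb R^I\colon[a,a]=-1,\ \bar a>0\},\qquad\cosh\delta(a,b):=-[a,b],
\end{equation}
is the hyperbolic space of dimension $|I|-1$; see \cite[Chapter I.2]{BH}. Its tangent vectors at $a$ are the $v$ with $[v,a]=0$, and its unit speed geodesics satisfy $a''=a$. We have
\begin{equation}\label{eq:normals}
[a,e_j]=w_j(a_j-\bar a),\qquad[e_j,e_j]=w_j(1-w_j)>0,\qquad[e_i,e_j]=-w_iw_j<0\quad(i\ne j).
\end{equation}
The hyperplanes $\mathbb H_j:=\{a\in\mathbb H\colon a_j=\bar a\}$ are the \emph{walls} of the possibly unbounded simplex
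\begin{equation}
\Delta:=\{a\in\mathbb H\colon[a,e_j]\le0\text{ for all }j\in I\},
\end{equation}
which contains a multiple of $(1,\ldots,1)$. We define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda_{\omega,\gamma}(\sigma):=\inf\Big\{\sum_{k=1}^{n-1}\delta(a^k,a^{k+1})\colon a^k\in\mathbb H_{i_k},\ k=1,\ldots,n\Big\}.
\end{equation}

A shortest path obeys the law of reflection. It may pass through corners of $\Delta$, and we need the law in a form that covers this case.

\begin{lemma}\label{lem:path}
The infimum in \eqref{eq:Lambda} is positive and is attained. For a minimizer $a^1,\ldots,a^n$, there are numbers $\mu_k\ge0$ and tangent vectors $v_k^-,v_k^+$ at $a^k$, of length at most one, such that:
\begin{enumerate}[(i)]
\item $v_1^-=0$, $v_n^+=0$ and $v_k^--v_k^+=\mu_ke_{i_k}$ for all $k$;
\item if $a^k\ne a^{k+1}$, then $v_k^+$ and $v_{k+1}^-$ are the initial and final velocities of the unit speed geodesic from $a^k$ to $a^{k+1}$;
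\item if $a^k=a^{k+1}$, then $v_k^+=v_{k+1}^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vertex $a$ of a path of length at most $R$ lies within distance $R$ of every wall. Hence $|[a,e_j]|\le[e_j,e_j]^{1/2}\sinh R$ for all $j\in I$. The form is nondegenerate, so these vertices lie in a compact set and a minimizer exists. For the same reason the walls have no common point, so $\Lambda>0$.

We claim that a minimizer is also shortest among the paths that satisfy only $[a^k,e_{i_k}]\ge0$. The nearest point map of $\mathbb H$ onto the closed convex set $\Delta$ is nonexpansive \cite[Proposition II.2.4]{BH}. It therefore suffices to show that the point $b\in\Delta$ nearest to $a$ lies in $\mathbb H_j$ whenever $[a,e_j]\ge0$. Since $b$ maximizes $[a,\cdot]$ on $\Delta$, the Lagrange multiplier rule gives
\begin{equation}
a=\kappa b+\sum_{i\colon b\in\mathbb H_i}\kappa_ie_i,\qquad\kappa_i\ge0,\qquad\kappa=-[a,b]>0.
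\end{equation}
If $b\notin\mathbb H_j$, then \eqref{eq:normals} yields $[a,e_j]<0$. This proves the claim.

Now move each $a^k$ along a geodesic with initial velocity $h_k$, where $[h_k,e_{i_k}]\ge0$ and $[h_k,h_k]\le1$. By the claim, the right derivative of the length is nonnegative. An edge as in (ii) contributes $[v_{k+1}^-,h_{k+1}]-[v_k^+,h_k]$ to this derivative. An edge as in (iii) contributes the length of $h_{k+1}-h_k$. This is the maximum of the same expression over all tangent vectors $v_k^+=v_{k+1}^-$ of length at most one. Set $v_1^-:=0$ and $v_n^+:=0$. By the minimax theorem, the vectors in (iii) can be chosen independently of $h$ so that
\begin{equation}
\sum_{k=1}^n[v_k^--v_k^+,h_k]\ge0
\end{equation}
for all admissible $h$. Since $e_{i_k}$ is tangent at $a^k$, this implies (i).
\end{proof}

The upper bound comes from an explicit linear method with one projection per visit. Let $\beta_1,\ldots,\beta_n$ be real numbers such that
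\begin{equation}\label{eq:adm}
\psi_k:=1-[b^k,b^k]\ge0\quad\text{for }k=0,\ldots,n,\qquad\text{where } b^k:=\sum_{l=1}^k\beta_le_{i_l}.
\end{equation}
The method stores vectors $g_j^k\in\mathcal H$, $j\in I$, and their combination $\bar g^k:=\sum_jw_jg_j^k$. It starts with $x_0:=y$ and $g_j^0:=0$. At step $k$, with $j:=i_k$ and $\alpha_k:=\psi_{k-1}+\psi_k+\beta_k^2w_j(1-w_j)$, it computes
\begin{equation}\label{eq:linear}
z_k:=\frac2{\alpha_k}\Big(\psi_{k-1}x_{k-1}+\beta_kw_j\big(\bar g^{k-1}-g_j^{k-1}\big)\Big),\qquad x_k:=P_j(z_k),\qquad g_j^k:=g_j^{k-1}+\beta_kx_k.
\end{equation}
The other vectors $g_i$ are left unchanged. If $\alpha_k=0$, we take $z_k:=x_{k-1}$.

\begin{lemma}\label{lem:linear}
On $\mathcal F(\omega,\gamma)$, the method \eqref{eq:linear} satisfies $\psi_n\|x_n-P_M(y)\|^2\le\|y^\circ\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:normals},
\begin{equation}
\psi_{k-1}-\psi_k=2\beta_kw_j\big(b_j^{k-1}-\bar b^{k-1}\big)+\beta_k^2w_j(1-w_j).
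\end{equation}
This identity says that the coefficients of $x_0,\ldots,x_{k-1}$ in $z_k$ add up to one. We may therefore subtract $P_M(y)$ from all the iterates and assume that $y\in M^\perp$. Then $g_j^k\in M_j^\circ$, and by \eqref{eq:dual},
\begin{equation}
Q_k:=\sum_{j\in I}w_j\|g_j^k\|^2-\|\bar g^k\|^2\ge0.
\end{equation}
If $\alpha_k>0$, then the equality $\langle z_k,x_k\rangle=\|x_k\|^2$ gives
\begin{align}
Q_k-Q_{k-1}&=2\beta_kw_j\langle g_j^{k-1}-\bar g^{k-1},x_k\rangle+\beta_k^2w_j(1-w_j)\|x_k\|^2\nonumber\\
&=2\psi_{k-1}\langle x_{k-1},x_k\rangle-(\psi_{k-1}+\psi_k)\|x_k\|^2
\le\psi_{k-1}\|x_{k-1}\|^2-\psi_k\|x_k\|^2.
\end{align}
If $\alpha_k=0$, then $\psi_{k-1}=\psi_k=\beta_k=0$ and the same inequality holds. It remains to sum over $k$, using $Q_0=0$ and $\psi_0=1$.
\end{proof}

\begin{theorem}[Optimal Error Bound]\label{th:exact}
Let $\omega\in\overline\Omega_r$ and $\gamma\in(0,1)$. Let $\sigma$ be a control with index set $I$, where $\omega_j>0$ for all $j\in I$. Then
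\begin{equation}
E(\mathcal F(\omega,\gamma),\sigma)=
\begin{cases}
1,&\text{if }\sum_{j\in I}\omega_j\le\gamma,\\[2pt]
1/\cosh\Lambda_{\omega,\gamma}(\sigma),&\text{if }\max_{j\in I}\omega_j<\gamma<\sum_{j\in I}\omega_j,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\end{equation}
This error is attained by \eqref{eq:OS}. In the second case it is also attained by \eqref{eq:linear} with suitable $\beta_k$.
\end{theorem}

\begin{proof}
The assertion about \eqref{eq:OS} is contained in Theorem \ref{th:main}. In the first case, take $t_k=1$ for all $k$ in \eqref{eq:cosmodel}. In the third case, choose $k$ with $\omega_{i_k}\ge\gamma$. In any model, $P_{N_j}(\chi_k)\ne0$ for all $j\in I$. Since either $\omega_{i_k}>\gamma$ or $|I|\ge2$, we get $\sum_j\omega_j\|P_{N_j}(\chi_k)\|^2>\gamma\|\chi_k\|^2$. The supremum in \eqref{eq:cosmodel} is then taken over the empty set.

Assume now \eqref{eq:nondeg}. Take the path from Lemma \ref{lem:path}, and let $s_k$ be its length from $a^1$ to $a^k$. If $\phi''=\phi$, then the vector $\phi'a-\phi a'$ is constant along any unit speed geodesic. Hence, for edges of both kinds,
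\begin{equation}\label{eq:wronsk}
\phi'(s_k)a^k-\phi(s_k)v_k^+=\phi'(s_{k+1})a^{k+1}-\phi(s_{k+1})v_{k+1}^-.
\end{equation}
Two choices of $\phi$ will give the method and the model.

\emph{Upper bound.} Put $b^0:=0$ and $b^k:=\sinh(s_k)a^k-\cosh(s_k)v_k^+$. By \eqref{eq:wronsk} with $\phi=\cosh$ and by Lemma \ref{lem:path}(i), we have $b^k-b^{k-1}=\beta_ke_{i_k}$, where $\beta_k:=\mu_k\cosh s_k$. Moreover,
\begin{equation}
\psi_k=\cosh^2(s_k)\big(1-[v_k^+,v_k^+]\big)\ge0,\qquad\psi_n=\cosh^2\Lambda.
\end{equation}
By Lemma \ref{lem:linear}, the error of \eqref{eq:linear} is at most $1/\cosh\Lambda$.

\emph{Lower bound.} Put $p^{n+1}:=0$ and $p^k:=\sinh(\Lambda-s_k)a^k+\cosh(\Lambda-s_k)v_k^-$. By \eqref{eq:wronsk} with $\phi(s)=-\cosh(\Lambda-s)$, we have
\begin{equation}\label{eq:p}
p^k-p^{k+1}=\nu_ke_{i_k},\qquad\nu_k:=\mu_k\cosh(\Lambda-s_k)\ge0.
\end{equation}
Let $t(s):=\coth\Lambda-\tanh(\Lambda-s)$, and consider the model with $t_k:=t(s_k)$ and $t_0:=t_1$. Then
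\begin{equation}\label{eq:ratio}
t_1=\frac1{\sinh\Lambda\cosh\Lambda},\qquad\frac{t_1}{t_n}=\frac1{\cosh^2\Lambda}.
\end{equation}
Let $p$ be the $\mathbb R^I$-valued step function that equals $p^1$ on $(0,t_1]$ and $p^k$ on $(t_{k-1},t_k]$. We have $t_1p^1=a^1/\cosh\Lambda$. On the geodesic from $a^{k-1}$ to $a^k$, the derivative of $a(s)/\cosh(\Lambda-s)$ equals $t'(s)p^k$. Therefore
\begin{equation}\label{eq:int}
\int_0^{t_k}p=\frac{a^k}{\cosh(\Lambda-s_k)},\qquad k=1,\ldots,n.
\end{equation}

By \eqref{eq:p}, the $j$-th coordinate of $p$ is $p_j=\sum_{k\colon i_k=j}\nu_k\chi_k\in N_j$. Put $f:=\sum_jw_jp_j$. If $i_k=j$, then $a_j^k=\bar a^k$, so \eqref{eq:int} shows that $f-p_j\perp\chi_k$. Thus $P_{N_j}(f)=p_j$, and
\begin{equation}
\sum_{j\in I}w_jP_{N_j}(f)=f.
\end{equation}
The function $f$ is nonnegative and nonincreasing. Let $k$ be the first index with $s_k=\Lambda$. Then $t_{k-1}<t_k=t_n$, and $p^k=v_k^-$ is a nonzero vector with nonnegative coordinates. Hence $f>0$ on $(0,t_n]$.

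The eigenvalue that belongs to a positive eigenvector of a symmetric matrix with nonnegative entries is the norm of that matrix. Consequently, $\|\sum_j\omega_jP_{N_j}\|=\gamma$. The lower bound now follows from \eqref{eq:cosmodel} and \eqref{eq:ratio}.
\end{proof}

\begin{example}[$r=2$]
For equal weights, $\cos_\omega^2=\frac12+\frac12\cos(M_1,M_2)$ whenever $M_1\ne M_2$; see \cite{RZ17}. Let $\gamma=(1+c)/2$ with $0<c<1$. The space $\mathbb H$ is a line, and the walls are two points at a distance $\delta$ with $\cosh\delta=1/c$. For the alternating control, $\Lambda=(n-1)\delta$. The optimal error is therefore $1/T_{n-1}(1/c)$, where $T_{n-1}$ is the Chebyshev polynomial. Thus $\cosh\Lambda_{\omega,\gamma}(\sigma)$ takes over the role of the Chebyshev polynomials when there are more than two subspaces.
\end{example}

For a general family, linear regularity with constant $\ell$ only provides weights that depend on the point $x$. In a model, one choice of weights serves for all points. This is an instance of the hidden convexity of quadratic problems with nonnegative matrices; compare with \cite{KK}. Combined with Theorem \ref{th:main}, it reduces many other assumptions to the weighted cosines.

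\begin{theorem}[Reduction to Cosines]\label{th:other}
Let $r<\infty$. Let $O\subset(0,\infty)^r$ be an open convex set that contains $(1,\ldots,1)$ and satisfies $O+[0,\infty)^r\subset O$. Let $\mathcal F_O$ consist of the problems such that $\|y^\circ\|\le1$ and $\{\|P_i(x)\|^2\}_{i=1}^r\notin O$ for all unit vectors $x\in M^\perp$. Then, for every control $\sigma$,
\begin{equation}
E(\mathcal F_O,\sigma)=\sup_{\omega\in\overline\Omega_r}E\big(\mathcal F(\omega,\gamma_O(\omega)),\sigma\big),\qquad\text{where }\ \gamma_O(\omega):=\inf_{u\in O}\sum_{i=1}^r\omega_iu_i.
\end{equation}
In particular, $E(\mathcal R(\ell),\sigma)=\sup_{\omega\in\overline\Omega_r}E(\mathcal F(\omega,1-\ell^2),\sigma)$.
\end{theorem}

\begin{proof}
Since $O$ is open, $\sum_i\omega_iu_i>\gamma_O(\omega)$ for all $u\in O$. Hence $\mathcal F(\omega,\gamma_O(\omega))\subset\mathcal F_O$, which gives one inequality. The class $\mathcal F_O$ is hereditary by \eqref{eq:mono}. In view of \eqref{eq:main}, it remains to show that every model in $\mathcal F_O$ lies in one of the classes $\mathcal F(\omega,\gamma_O(\omega))$.

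We work in the standard basis of $K$. For a probability vector $\pi$, put
\begin{equation}
h_i(\pi):=\|P_{N_i}(\sqrt\pi)\|^2=\sum_{k,l}(P_{N_i})_{kl}\sqrt{\pi_k\pi_l}.
\end{equation}
The entries of $P_{N_i}$ are nonnegative, so $h_i$ is concave. Let $S$ be the set of all $u\in\mathbb R^r$ such that $u_i\le h_i(\pi)$ for some $\pi$ and all $i$. This set is convex and disjoint from $O$. A nonzero functional that separates $S$ from $O$ has nonnegative coefficients, and we normalize it to $\omega\in\overline\Omega_r$. For a unit vector $f\in K$ and $\pi_k:=f_k^2$, we obtain
\begin{equation}
\sum_i\omega_i\|P_{N_i}(f)\|^2\le\sum_i\omega_ih_i(\pi)\le\gamma_O(\omega).
\end{equation}
The last assertion corresponds to $O=(1-\ell^2,\infty)^r$.
\end{proof}

\begin{remark}[Configuration Constant]
Let $r<\infty$ and $\lambda\in\Omega_r$, and take $O=\{u\in(0,\infty)^r\colon\sum_i\lambda_i\sqrt{u_i}>c\}$. Then $\gamma_O(\omega)=c^2/\sum_i(\lambda_i^2/\omega_i)$. Suppose that every index occurs in $\sigma$. The functions $f$ with $P_{N_i}(f)\ne0$ for all $i$ are then dense in $K$. Hence $\mathcal C(\lambda,c)$ and $\mathcal F_O$ contain the same models, and Theorem \ref{th:other} also gives $E(\mathcal C(\lambda,c),\sigma)$.
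\end{remark}

\section{Cyclic Controls}\label{sec:cyclic}

We first determine the asymptotic behavior of the optimal error when finitely many subspaces are visited cyclically. The family itself may be infinite.

\begin{theorem}[Optimal Linear Rate]\label{th:rate}
Let $\omega\in\Omega_r$ and $\gamma\in(0,1)$, and assume that \eqref{eq:nondeg} holds for $I=\{1,\ldots,q\}$. The equation
\begin{equation}\label{eq:tau}
\artanh\tau=\sum_{j=1}^q\artanh\frac{\omega_j\tau}\gamma
\end{equation}
has exactly one root $\tau\in(0,1)$. Let $\sigma_m$ consist of $m\geq 2$ repetitions of $(1,\ldots,q)$. There is a constant $C$, independent of $m$, such that
\begin{equation}
\Big(\frac{1-\tau}{1+\tau}\Big)^m\le E(\mathcal F(\omega,\gamma),\sigma_m)\le C\Big(\frac{1-\tau}{1+\tau}\Big)^m.
\end{equation}
\end{theorem}

\begin{proof}
Let $D(\tau)$ be the left-hand side of \eqref{eq:tau} minus its right-hand side. Then $D(0)=0$ and $D(\tau)\to\infty$ as $\tau\to1$. The function
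\begin{equation}
(1-\tau^2)D'(\tau)=1-\sum_{j=1}^qw_j\frac{1-\tau^2}{1-w_j^2\tau^2}
\end{equation}
is strictly increasing and is negative at zero. This proves the first assertion.

Put $\rho:=(1+\tau)/(1-\tau)$ and extend $w_1,\ldots,w_q$ periodically to $\mathbb Z$. Define $S_k$, $k\in\mathbb Z$, by $S_0:=1$ and $S_k/S_{k-1}:=(1+w_k\tau)/(1-w_k\tau)$. By \eqref{eq:tau},
\begin{equation}\label{eq:S}
S_{k+q}=\rho S_k\qquad\text{and}\qquad S_k-S_{k-1}=\tau w_k(S_k+S_{k-1}).
\end{equation}

\emph{Upper bound.} Let $c^k\in\mathbb R^q$ have the entry $\frac{1+\tau}2(S_l+S_{l-1})$ in position $l$ modulo $q$, for $k-q<l\le k$. By \eqref{eq:S} and telescoping,
\begin{equation}
\bar c^k=\frac{1+\tau}{2\tau}(S_k-S_{k-q})=S_k,\qquad\sum_{j=1}^qw_j(c_j^k)^2=\frac{(1+\tau)^2}{4\tau}(S_k^2-S_{k-q}^2)=S_k^2.
\end{equation}
Hence $[c^k,c^k]=0$. In the first sweep, let $b^k$ pass from $0$ to $c^0$ one coordinate at a time. Then $[b^k,b^k]\le S_0^2=1$. Afterwards put $b^{q+k}:=c^k$, except that in the last step $n=mq$ we take only half of the increment. Condition \eqref{eq:adm} holds. The full last increment would be $\beta e_q$ with $\beta\ge\tau\rho^{m-1}$, and $b^n$ is the midpoint of two null vectors. Therefore $\psi_n=1+w_q(1-w_q)\beta^2/4$, and Lemma \ref{lem:linear} gives the upper bound.

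\emph{Lower bound.} Put $t_k:=S_{k-1}S_k$ for $k\in\mathbb Z$, and let $f:=1/S_{k-1}$ on $(t_{k-1},t_k]$. Then $\int_0^{t_k}f=S_k+S_{k-1}$. By \eqref{eq:S}, the mean of $f$ over $(t_{k-q},t_k]$ is
\begin{equation}\label{eq:mean}
\frac{1+\tau}2\cdot\frac{S_k+S_{k-1}}{S_{k-1}S_k}=\frac{1+\tau}{2\tau w_k}\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big).
\end{equation}
Let $\Pi_j$ be the operator of averaging over the intervals $(t_{k-q},t_k]$ with $k\equiv j$ modulo $q$. Multiply \eqref{eq:mean} by $w_k$ and sum over $k=l,\ldots,l+q-1$. This shows that $\sum_jw_j\Pi_j(f)=f$ on each interval $(t_{l-1},t_l]$. The operator $\sum_jw_j\Pi_j$ has a symmetric nonnegative kernel, and $f>0$. By Schur's test, its norm on $L^2(0,\infty)$ is at most one. In the model with the control $\sigma_m$ and the numbers $t_0,\ldots,t_{mq}$, we have $P_{N_j}\le\Pi_j$ and $t_1/t_{mq}\ge\rho^{-2m}$. It remains to apply \eqref{eq:cosmodel}.
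\end{proof}

\begin{remark}[Comparison with Simultaneous Projections]
Let $q=r<\infty$. One step of the simultaneous projection method uses $r$ projections and has the convergence factor $\gamma$. Its Chebyshev acceleration has the asymptotic factor $(1-\tau_0)/(1+\tau_0)$, where $\tau_0^2=1-\gamma$. Expanding \eqref{eq:tau} in powers of $\tau$, we find that
\begin{equation}
\tau^2\sim\frac{3(1-\gamma)}{1-\sum_j\omega_j^3}\qquad\text{as }\gamma\to1.
\end{equation}
In this limit, \eqref{eq:linear} therefore needs fewer projections than the Chebyshev method by a factor greater than $\sqrt3$. For three equal weights, \eqref{eq:tau} gives $\tau^2=27\gamma^2(1-\gamma)/(9\gamma-1)$.
\end{remark}

\begin{corollary}
Let $r$ be finite or infinite, and let every index occur infinitely often in $i_1,i_2,\ldots$. Then the iterates \eqref{eq:OS} converge in norm to $P_M(y)$. Assume in addition that $\cos_\omega<1$ for some $\omega\in\Omega_r$, and that each index recurs with bounded gaps, where the bound may depend on the index. Then the convergence is linear.
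\end{corollary}

\begin{proof}
Since $\|x_k-x_l\|^2=\varepsilon_l^2-\varepsilon_k^2$ for $l\leq k$, the sequence $x_k^\circ$ converges. Its limit lies in every $M_i^\circ$, so it is zero.

For the second assertion, choose $\gamma<1$ larger than $\cos_\omega^2$ and than all the weights. Then choose $q$ so that \eqref{eq:nondeg} holds for $\{1,\ldots,q\}$. For some $N$ and all $m$, the first $mN$ indices contain $\sigma_m$ as a subsequence. A method may leave visits unused, and \eqref{eq:OS} is homogeneous in $y$. Theorem \ref{th:main} therefore gives $\varepsilon_{mN}\le E(\mathcal F(\omega,\gamma),\sigma_m)\,d(y,M)$, and Theorem \ref{th:rate} applies.
\end{proof}

Finally, we let the method choose the order. Let $r<\infty$, and let $\sigma^{\rm cyc}$ consist of the first $n$ terms of $1,\ldots,r,1,\ldots,r,\ldots$. The next lemma rests on the quadrangle inequality, which is familiar from scalar quantization \cite{Wu}.

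\begin{lemma}\label{lem:round}
For fixed $t$, the norm of $\sum_{i=1}^rP_{N_i}$ is maximized over all controls of length $n$ by $\sigma^{\rm cyc}$.
\end{lemma}

\begin{proof}
Fix a control $\sigma$ and put $B:=\sum_iP_{N_i}$. The nonnegative nonincreasing functions in $K$ form a closed cone that spans $K$ and is invariant under $B$. Some $g$ in this cone has a nonzero component $f$ in the top eigenspace of $B$. Since $B^k(g)/\|B\|^k\to f$, the function $f$ also lies in the cone. It suffices to show that $\sum_i\|P_{N_i}(f)\|^2$ does not decrease when $\sigma$ is replaced by $\sigma^{\rm cyc}$.

Let $A(a,s)$ be the mean of $f$ over $(a,s]$. Put $h(a,s):=(s-a)A(a,s)^2$ and $h(a,a):=0$. Then
\begin{equation}\label{eq:sumh}
\sum_{i=1}^r\|P_{N_i}(f)\|^2=\sum_{k=1}^nh(t_k',t_k).
\end{equation}
Here $t_k':=t_l$ if $l$ is the last visit to $i_k$ before $k$, and $t_k':=0$ if there is no such visit. For $a\le b<s$ we have $A(a,s)\ge A(b,s)\ge f(s)\geq 0$. Moreover, for almost every $s>a$,
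\begin{equation}
\partial_sh(a,s)=f(s)^2-\big(A(a,s)-f(s)\big)^2.
\end{equation}
Hence, whenever $a\le b\le c\le d$,
\begin{equation}\label{eq:quad}
h(a,c)\ge h(b,c)\qquad\text{and}\qquad h(a,c)+h(b,d)\ge h(b,c)+h(a,d).
\end{equation}

Let $k$ be the first position at which $\sigma$ differs from $\sigma^{\rm cyc}$, say $\sigma$ has $j$ there and $\sigma^{\rm cyc}$ has $i$. Let $a$ and $b$ be the values of $t$ at the last visits before $k$ to $i$ and to $j$, respectively, with the value $0$ if there is no such visit. The cyclic control always selects an index that has waited longest, so $a\le b$. Interchange $i$ and $j$ in all positions from $k$ on. If $i$ does not occur in $\sigma$ after position $k$, then \eqref{eq:sumh} changes by $h(a,t_k)-h(b,t_k)$. If it next occurs at position $l$, then \eqref{eq:sumh} changes by
\begin{equation}
h(a,t_k)+h(b,t_l)-h(b,t_k)-h(a,t_l).
\end{equation}
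Both changes are nonnegative by \eqref{eq:quad}. After at most $n$ such interchanges we reach $\sigma^{\rm cyc}$.
\end{proof}

\begin{theorem}[Optimality of the Cyclic Order]\label{th:cyclic}
Let $r<\infty$, $\omega=\{1/r,\ldots,1/r\}$ and $\gamma\in(0,1)$. Every method with $n$ visits, even one that chooses its indices adaptively, has worst-case error at least $E(\mathcal F(\omega,\gamma),\sigma^{\rm cyc})$ on $\mathcal F(\omega,\gamma)$. In particular, if $1<r\gamma<n$, then the least worst-case error that a deterministic method can achieve on this class with $n$ projections is exactly
\begin{equation}
1/\cosh\Lambda_{\omega,\gamma}(\sigma^{\rm cyc}).
\end{equation}
\end{theorem}

\begin{proof}
Let $(\sigma^{\rm cyc},t)\in\mathcal F(\omega,\gamma)$ and $\theta\in(0,1)$. Let $\sigma$ be the control that Lemma \ref{lem:oracle} associates with the method and with $t$. By Lemma \ref{lem:round} and \eqref{eq:member}, we have $(\sigma,t)\in\mathcal F(\omega,\gamma)$. The worst-case error of the method is therefore at least $\theta t_n^{-1/2}$, and the first assertion follows from \eqref{eq:main}.

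A method that uses $n$ projections is a method with $n$ visits. If $1<r\gamma<n$, then \eqref{eq:nondeg} holds for $\sigma^{\rm cyc}$. By Theorem \ref{th:exact}, the method \eqref{eq:linear} attains the bound with $n$ projections.
\end{proof}

\end{document}
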